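\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{On generic differentiability of strongly cone paraconvex mappings: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Bednarczuk and Le\'sniewski: a strongly cone paraconvex mapping from a separable Banach space into a reflexive Banach space ordered by a closed normal cone is G\^ateaux differentiable on a dense $G_\delta$ set. The proof needs neither the scalar case nor a Lipschitz estimate, and density follows from a single identity for second differences. Their theorem on Fr\'echet differentiability is also proved directly.
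\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $X$ and $Y$ are real Banach spaces, $\Omega\subset X$ is nonempty, open and convex, and $\alpha:[0,+\infty)\to[0,+\infty)$ is nondecreasing with $\alpha(t)/t\to0$ as $t\downarrow0$. The space $Y$ is ordered by a closed convex cone $K$, so that $a\le_K b$ means $b-a\in K$. The cone is \emph{normal} if, for some $\gamma>0$, the relation $0\le_K a\le_K b$ implies $\|a\|\le\gamma\|b\|$.

\begin{definition}[\citealp{Rol2011}]
\label{def:para}
Let $k\in K$. A continuous mapping $f:\Omega\to Y$ is \emph{strongly $\alpha(\cdot)$-$k$-paraconvex} if there is $C>0$ such that
\[
f(\lambda x+(1-\lambda)z)\le_K\lambda f(x)+(1-\lambda)f(z)+C\min\{\lambda,1-\lambda\}\,\alpha(\|x-z\|)k
\]
whenever $x,z\in\Omega$ and $0\le\lambda\le1$.
\end{definition}

\citet{Mazur1933} showed that a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set. \citet{Rol2006,Rol2011} extended this to strongly paraconvex mappings with values in $\mathbb R$ and then in $\mathbb R^n$, and asked about infinite-dimensional ranges. The answer is the following theorem.

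\begin{theorem}[\citealp{BL2018}, Theorem 3.5]
\label{th:BL}
Suppose that $X$ is separable, $Y$ is reflexive and separable, and $K$ is normal. Then every locally vector-bounded, strongly $\alpha(\cdot)$-$k$-paraconvex mapping $f:X\to Y$ is G\^ateaux differentiable on a dense $G_\delta$ set.
\end{theorem}

Here \emph{locally vector-bounded} means that each point has a neighbourhood on which $-b\le_K f\le_K b$ for some $b\in K$.

The original proof applies Rolewicz's scalar theorem to a dense sequence of positive functionals and then interchanges two limits. It also relies on a theorem of Rolewicz on local Lipschitz continuity, and on the existence of one-sided directional derivatives, proved in \citet{BL2017}. Alternatively, one can combine the last result with a general theorem that passes from one-sided derivatives to G\^ateaux derivatives. The closest such theorem is that of \citet{Fabian1981}; see also \citet{LauWeil1978}, \citet{PZ2001} and \citet{Zajicek2014}. That route already makes the separability of $Y$ unnecessary, but it leaves the work to the two quoted theorems.

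Our contribution is a proof that uses none of these results. Its only tools are Baire's theorem, the existence of weakly convergent subsequences of bounded sequences in a reflexive space, and the fact that closed convex sets are weakly closed. The main observation is the identity
\[
\frac{f(x+2th)-2f(x+th)+f(x)}{2t}
=\frac{f(x+2th)-f(x)}{2t}-\frac{f(x+th)-f(x)}{t}.
\]
If $f$ has a one-sided derivative at $x$, the right-hand side tends to $0$. The left-hand side is a symmetric second difference at the nearby point $x+th$, and by paraconvexity it controls the gap between the two one-sided derivatives there. So the points where this gap is small contain a dense open set.

The other ideas are classical. Symmetric second differences are a standard tool for convex functions \citep[Chapter 1]{Phelps1993}. The passage from weak to norm convergence in Lemma \ref{lem:dir} is the usual Dini-type argument for normal cones; compare \citet[Lemma 4.1 of the arXiv version]{BL2017} and, for directional derivatives of cone convex mappings, \citet{Valadier1972}.

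One-sided derivatives are constructed in Section \ref{sec:prelim}, and Theorem \ref{th:BL} is proved in Section \ref{sec:gateaux}. Section \ref{sec:frechet} treats the companion result on Fr\'echet differentiability.

\section{Preliminary facts}
\label{sec:prelim}

From now on $Y$ is reflexive, $K$ is normal, and $f:\Omega\to Y$ is strongly $\alpha(\cdot)$-$k$-paraconvex. After replacing $k$ by $Ck$, we have
\begin{equation}
\label{eq:para}
f(\lambda x+(1-\lambda)z)\le_K\lambda f(x)+(1-\lambda)f(z)+\lambda\,\alpha(\|x-z\|)k .
\end{equation}
Normality, applied to $0\le_K y-a\le_K b-a$, shows that
\begin{equation}
\label{eq:squeeze}
a\le_K y\le_K b\quad\Longrightarrow\quad\|y\|\le(1+\gamma)(\|a\|+\|b\|).
\end{equation}
In particular, $\le_K$ is antisymmetric. Since $K$ is closed and convex, inequalities are preserved under weak limits. For $x,x+h\in\Omega$ put
\[
R_x(h):=f(x+h)-f(x)+\alpha(\|h\|)k .
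\]

\begin{lemma}
\label{lem:dir}
For all $x\in\Omega$ and $h\in X$, the limit
\[
f'(x;h):=\lim_{t\downarrow0}\frac{f(x+th)-f(x)}{t}
\]
exists in norm, and
\begin{equation}
\label{eq:upper}
f'(x;h)\le_K\frac{R_x(th)}{t}\qquad\text{whenever } t>0 \text{ and } x+th\in\Omega .
\end{equation}
\end{lemma}

\begin{proof}
Write $q(t):=(f(x+th)-f(x))/t$ and $u(t):=R_x(th)/t$, so that $u(t)-q(t)\to0$ as $t\downarrow0$. Inequality \eqref{eq:para} for the points $x+th$ and $x$, with $\lambda=s/t$, reads
\begin{equation}
\label{eq:mono}
q(s)\le_K u(t)\qquad(0<s\le t,\ x+th\in\Omega).
\end{equation}
Fix $\delta>0$ with $x\pm\delta h\in\Omega$. Inequality \eqref{eq:para} for $x-\delta h$ and $x+sh$, with $\lambda=s/(s+\delta)$, gives the lower bound in
\begin{equation}
\label{eq:bounds}
\frac{f(x)-f(x-\delta h)-\alpha(2\delta\|h\|)k}{\delta}\le_K q(s)\le_K u(\delta)\qquad(0<s\le\delta).
\end{equation}
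Thus $q$ is bounded on $(0,\delta]$ by \eqref{eq:squeeze}. By reflexivity there are $t_n\downarrow0$ such that $q(t_n)$, and hence $u(t_n)$, converges weakly to some $p\in Y$. Letting $s=t_n\to0$ in \eqref{eq:mono}, we get $p\le_K u(t)$ for every $t>0$ with $x+th\in\Omega$. It remains to show that $q(s)\to p$ in norm.

Let $\varepsilon>0$. Since $p$ lies in the closed convex hull of the vectors $u(t_n)$, some convex combination $w$ of finitely many of them satisfies $\|w-p\|<\varepsilon$. For small $s>0$ we have $q(s)\le_K w$ by \eqref{eq:mono}, and therefore
\[
q(s)-u(s)\le_K q(s)-p\le_K w-p .
\]
By \eqref{eq:squeeze}, $\limsup_{s\downarrow0}\|q(s)-p\|\le(1+\gamma)\varepsilon$.
\end{proof}

\section{G\^ateaux differentiability}
\label{sec:gateaux}

The mapping $f$ is \emph{G\^ateaux differentiable} at $x$ if the norm limit of $(f(x+th)-f(x))/t$ as $t\to0$ exists for all $h$ and is a continuous linear function of $h$. The limit from the left equals $-f'(x;-h)$, so this holds exactly when $f'(x;\cdot)$ is linear and continuous.

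\begin{fact}
\label{fact:sub}
For each $x\in\Omega$, the mapping $f'(x;\cdot)$ is positively homogeneous, subadditive with respect to $\le_K$, and continuous.
\end{fact}

\begin{proof}
Positive homogeneity is clear. By \eqref{eq:para},
\[
f(x+t(h+v))\le_K\tfrac12f(x+2th)+\tfrac12f(x+2tv)+\tfrac12\alpha(2t\|h-v\|)k
\]
for small $t>0$. Subtracting $f(x)$, dividing by $t$ and letting $t\downarrow0$ gives $f'(x;h+v)\le_K f'(x;h)+f'(x;v)$. Subadditivity and \eqref{eq:upper} with $t=1$ yield, for small $v$,
\[
-R_x(-v)\le_K f'(x;h+v)-f'(x;h)\le_K R_x(v).
\]
Both bounds tend to $0$ as $v\to0$, so continuity follows from \eqref{eq:squeeze}.
\end{proof}

The next theorem, with $\Omega=X$, contains Theorem \ref{th:BL}.

\begin{theorem}
\label{th:gateaux}
Let $X$ be separable, $Y$ reflexive and $K$ normal. If $f:\Omega\to Y$ is strongly $\alpha(\cdot)$-$k$-paraconvex, then its points of G\^ateaux differentiability form a dense $G_\delta$ subset of $\Omega$.
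\end{theorem}

\begin{proof}
For $t>0$ and $x\pm th\in\Omega$ put
\[
D_t(x,h):=\frac{f(x+th)-2f(x)+f(x-th)+2\alpha(t\|h\|)k}{t}.
\]
This equals $(R_x(th)+R_x(-th))/t$, so subadditivity and \eqref{eq:upper} give
\begin{equation}
\label{eq:gap}
0\le_K f'(x;h)+f'(x;-h)\le_K D_t(x,h).
\end{equation}
Let $U(h,n)$ be the set of all $x\in\Omega$ for which there is $t>0$ with $x\pm th\in\Omega$ and $\|D_t(x,h)\|<1/n$. It is open, because $f$ is continuous. It is also dense in $\Omega$. Indeed, let $x\in\Omega$ and $q(t):=(f(x+th)-f(x))/t$. By Lemma \ref{lem:dir},
\[
D_t(x+th,h)=2q(2t)-2q(t)+\frac{2\alpha(t\|h\|)}{t}\,k\longrightarrow0\qquad(t\downarrow0),
\]
so $x+th\in U(h,n)$ for all small $t>0$.

Take a dense sequence $(h_i)$ in $X$. By Baire's theorem, $A:=\bigcap_{i,n}U(h_i,n)$ is a dense $G_\delta$ subset of $\Omega$. Let $x\in A$. By \eqref{eq:gap} and normality,
\[
f'(x;-h)=-f'(x;h)
\]
holds for each $h=h_i$, and hence for all $h\in X$ by Fact \ref{fact:sub}. An odd subadditive mapping is additive, since subadditivity at $(-h,-v)$ is the reverse of subadditivity at $(h,v)$. Being also positively homogeneous and continuous, $f'(x;\cdot)$ is a continuous linear operator. Thus $f$ is G\^ateaux differentiable at $x$.

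Conversely, if $f$ is G\^ateaux differentiable at $x$, then $D_t(x,h)\to0$ as $t\downarrow0$ for every $h$, so $x\in A$.
\end{proof}

\begin{remark}
As in \citet{BL2018}, continuity is part of Definition \ref{def:para}. It may be replaced by local vector-boundedness. In that case, by \eqref{eq:squeeze}, $f$ is norm bounded on a closed ball in $\Omega$ with centre $x$ and some radius $r>0$. Inequalities \eqref{eq:bounds} were derived without continuity. With $\delta=1$ they give a constant $L$ such that $\|f(x+sh)-f(x)\|\le Ls$ for all $\|h\|\le r$ and $0<s\le1$. Hence $f$ is continuous at $x$.
\end{remark}

\section{Fr\'echet differentiability}
\label{sec:frechet}

Suppose that $K$ has a \emph{bounded base}, that is, $K=\{\lambda b:\lambda\ge0,\ b\in B\}$ for a bounded convex set $B$ with $0\notin\overline B$. Separating $0$ from $\overline B$ and rescaling, we obtain $\ell\in Y^*$ with
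\begin{equation}
\label{eq:ell}
\|y\|\le\ell(y)\qquad(y\in K).
\end{equation}
Such a cone is normal, since $0\le_K a\le_K b$ implies $\|a\|\le\ell(a)\le\ell(b)\le\|\ell\|\,\|b\|$.

A separable Banach space is an Asplund space if and only if its dual is separable \citep[Chapter 2]{Phelps1993}. The following result therefore contains Theorem 4.1 of \citet{BL2018}. As in that paper, the use of $\ell$ comes from \citet{Borwein1982}. In place of Rolewicz's scalar theorem we adapt the covering argument of \citet{PZ1984}.

\begin{theorem}
\label{th:frechet}
Let $X^*$ be separable, let $Y$ be reflexive, and let $K$ have a bounded base. Then every strongly $\alpha(\cdot)$-$k$-paraconvex mapping $f:\Omega\to Y$ is Fr\'echet differentiable on a dense $G_\delta$ subset of $\Omega$.
\end{theorem}

\begin{proof}
Let $A$ be the set from Theorem \ref{th:gateaux}. For $x\in A$ and $z\in\Omega$ put $T_x:=f'(x;\cdot)$ and
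\[
\rho(x,z):=\ell\bigl(f(z)-f(x)-T_x(z-x)+\alpha(\|z-x\|)k\bigr).
\]
The argument of $\ell$ lies in $K$ by \eqref{eq:upper}, so its norm is at most $\rho(x,z)$ by \eqref{eq:ell}. Hence $\rho\ge0$, and $f$ is Fr\'echet differentiable at each $x\in A$ that belongs to none of the sets
\[
E_n:=\Bigl\{x\in A:\ \limsup_{z\to x}\frac{\rho(x,z)}{\|z-x\|}>\frac1n\Bigr\},\qquad n\ge1 .
\]
Cover $X^*$ by countably many sets $W_{n,j}$ of diameter at most $1/n$, and let $E_{n,j}:=\{x\in E_n:\ell\circ T_x\in W_{n,j}\}$. For $x,z\in E_{n,j}$,
\begin{align*}
\rho(x,z)&\le\rho(x,z)+\rho(z,x)\\
&=(\ell\circ T_z-\ell\circ T_x)(z-x)+2\ell(k)\alpha(\|z-x\|)\\
&\le\tfrac1n\|z-x\|+2\ell(k)\alpha(\|z-x\|).
\end{align*}
Since $\rho(x,\cdot)$ is continuous and $\alpha$ is nondecreasing, it follows that
\[
\rho(x,z)\le\tfrac1n\|z-x\|+2\ell(k)\alpha(2\|z-x\|)
\qquad(x\in E_{n,j},\ z\in\Omega\cap\overline{E_{n,j}}).
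\]
If $\overline{E_{n,j}}$ had nonempty interior, this interior would contain a point $x\in E_{n,j}$, and the last estimate would contradict $x\in E_n$. So each $E_{n,j}$ is nowhere dense, and $A\setminus\bigcup_{n,j}\overline{E_{n,j}}$ is the required dense $G_\delta$ set.
\end{proof}

\section{Conclusions}

Theorems \ref{th:gateaux} and \ref{th:frechet} recover both differentiability theorems of \citet{BL2018} on any open convex domain, without assuming that $Y$ is separable or that $f$ is locally vector-bounded.

Reflexivity was used only to extract a weakly convergent sequence from the order interval in \eqref{eq:bounds}. The same proofs therefore apply whenever $K$ is normal and its order intervals are weakly sequentially compact. For instance, Theorem \ref{th:gateaux} holds for $Y=c_0$ and $Y=L^1[0,1]$ with their usual cones. Normality alone does not suffice. The mapping $f:(0,1)\to C[0,1]$ given by $f(x)(s)=|x-s|$ is continuous and convex for the pointwise order, but evaluation at $s=x_0$ shows that it is not differentiable at any point $x_0$.

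\end{document}
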